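# Exponential lower bounds for product-form responsibilities in quasi-pseudolikelihood structure learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasi-pseudolikelihood (QPL) learns the graph of a Markov network from continuous data by turning each observation into fuzzy counts, using weights called responsibilities. Heikkilä showed that one choice of responsibilities is inconsistent, and asked for a choice that preserves the dependence structure. We determine how complicated such a choice has to be for continuous Markov networks, when the responsibilities are products over the nodes and do not change with the sample size.

Consider a density on the unit cube whose logarithm is a polynomial, or a Gaussian density, and perturb its node potentials slightly at random. Let its graph be connected and not complete, with $d$ nodes, and let $\kappa\ge 2^{d-2}$ be the number of node sets that are not cliques. We prove that, almost surely, every member of a given locally Lipschitz family of responsibilities with fewer than $\kappa$ parameters is inconsistent. The bound is exact: some family with $\kappa$ parameters almost surely contains a consistent member. The least number of cut points in a structure-preserving discretization is almost surely between $\kappa$ and $d2^{d+2}$.

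The construction also shows that every nondegenerate Gaussian vector without zero correlations can be binarized coordinatewise into an exact, weakly coupled Ising model on any prescribed graph. Weak dependence cannot be avoided in general. On a Gaussian star with $m$ leaves and correlations of size at most $\rho<1$, preserving the structure with $k$ levels at the centre leaves some edge with maximal correlation at most $\sqrt{2\pi}\,km\rho^m$.

**Keywords:** Markov networks, structure learning, quasi-pseudolikelihood, discretization, lower bounds

# Chapter 1. Introduction

Markov networks over discrete variables can be learned with scores that have a closed form and need no parametric assumptions. A natural way to use these scores on continuous data is to map each variable to finitely many levels, either by cutting its range into pieces or by sharing each observation between the levels. The difficulty is that the discrete variables need not have the same graph as the original ones.

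Quasi-pseudolikelihood (QPL), due to Dikmen, applies this idea to the marginal pseudo-likelihood of Pensar & al. [11]. Our main reference is the thesis of Heikkilä [7], which shows that the version QPL1 is inconsistent for a noisy binary chain of three nodes. The thesis closes by asking for responsibilities, or a discretization, that preserve the dependence structure, possibly under a changed model.

We study this question for continuous Markov networks, which are the intended use of QPL. We allow arbitrary responsibilities of product form, fixed as the sample grows. Our main result gives the exact number of real parameters that a locally Lipschitz family of them needs in order to contain a consistent member. It holds for almost every perturbation of the node potentials of a log-polynomial or Gaussian model, on every connected graph that is not complete. The number is $2^d-2d$ for a path of $d$ nodes, and $2^{256}-769$ for the periodic $16\times16$ lattice used in [7]. For Gaussian stars and paths we also prove exponential bounds that hold for any number of parameters.

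The closest negative results we know concern particular rules on three variables. Besides the example in [7], Sun & al. [13, Theorem 2.1] show that thresholding the middle variable of a Gaussian chain destroys its conditional independence. The positive results we know for such models are approximate. Gaussians dichotomized at one threshold are compared with pairwise binary models in [1] and [4], and Zhou & Zhang [14] bound the error in conditional independence under fine dyadic discretization. Producing a target distribution by coordinatewise maps is also studied under the name non-interactive simulation, usually for two parties with many copies of the source [5].

Two ideas in the proofs come from tensor theory. We measure a multilinear form by the codimension of the set where it degenerates, and bound this by comparison with diagonal tensors. This is the geometric rank of Kopparty, Moshkovitz & Zuiddam [10]. That forms of high rank specialize to all small forms was shown over algebraically closed fields by Kazhdan & Ziegler [9] and Bik & al. [2]. We prove the real versions that we need.

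Chapter 2 defines the rules and models and gives a consistency criterion. Chapter 3 states the results, and chapter 4 concludes. The main proofs are in appendices A and B.

# Chapter 2. Responsibilities in continuous Markov networks

## 2.1 Basic definitions and notations

Let $V=\{1,\dots,d\}$ with $d\ge2$. Let $Y$ have a positive density $p$ on $I^d$, where $I=(0,1)$ or $I=\mathbb R$. The *graph* of a positive distribution joins $i$ and $j$ unless these variables are conditionally independent given all the others. We count the empty set and the single nodes as cliques, and write
$$\kappa(G)=\#\{A\subseteq V: A\text{ is not a clique of }G\}.$$
If $G$ is not complete, then $\kappa(G)\ge2^{d-2}$.

**Definition 2.1.1** (Rule). A *rule* $r$ gives each node $j$ a number $k_j\ge2$ of measurable functions $r_{j,0},\dots,r_{j,k_j-1}:I\to[0,1]$. These sum to one, and none of them vanishes almost everywhere. Given $Y$, let the variables $Z_j$ be independent, with $Z_j=z$ having probability $r_{j,z}(Y_j)$. Their joint distribution is
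$$P_r(z)=\mathrm E_p\prod_{j\in V}r_{j,z_j}(Y_j),$$
which is positive. The rule *preserves the structure* if $P_r$ and $p$ have the same graph.

A rule is *binary* if all $k_j=2$. It is *hard* if each $r_{j,z}$ is the indicator of a finite union of intervals. The *cuts* of a hard rule are the points where the level changes, counted over all nodes.

**Definition 2.1.2** (Family). A *family with $\nu$ parameters* is a collection of rules $r^\theta$ with fixed numbers of levels, indexed by an open set $\Theta\subseteq\mathbb R^\nu$. Each map $\theta\mapsto r^\theta_{j,z}$ must be locally Lipschitz in the norm $\mathrm E|f(Y_j)|$. For $\nu=0$ this is a single rule.

## 2.2 Models

**Definition 2.2.1** (Base model). A *base model* is a density $q\propto e^H$ of one of two kinds. Either $I=(0,1)$ and $H$ is any real polynomial, or $I=\mathbb R$ and $q$ is a nondegenerate Gaussian density.

The graph of $q$ joins $i$ and $j$ exactly when some monomial of $H$ contains both variables. For multilinear $H$ on the cube, the full conditionals are exactly those from which QPL1 is derived in [7, equation (3.36)].

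Let $F_j$ be the $j$th marginal distribution function of $q$.

**Definition 2.2.2** (Perturbed model). Fix $\delta\in(0,1)$, and let the variables $U_{jm}$ be independent and uniform on $[-1,1]$. The *perturbed model* is
$$p(y)\propto q(y)\prod_{j\in V}w_j(y_j),\qquad w_j=1+\delta\sum_{m\ge0}2^{-m-1}U_{jm}F_j^m. \tag{2.1}$$

We have $|w_j-1|\le\delta$, so the norms in Definition 2.1.2 under $p$ and $q$ are equivalent. The perturbation changes neither the interactions nor the graph.

## 2.3 Consistency criterion

Let $y^{(1)},\dots,y^{(n)}$ be independent observations from $p$. For a node $j$, a candidate blanket $S$ and a configuration $l$ of $Z_S$, the rule defines the fuzzy counts
$$s_{ijl}=\sum_{t=1}^n r_{j,i}(y_j^{(t)})\prod_{m\in S}r_{m,l_m}(y_m^{(t)}),\qquad s_{jl}=\sum_i s_{ijl}.$$
With fixed $\alpha_{ijl}>0$ and $\alpha_{jl}=\sum_i\alpha_{ijl}$, the local QPL score is
$$\prod_l\frac{\Gamma(\alpha_{jl})}{\Gamma(s_{jl}+\alpha_{jl})}\prod_i\frac{\Gamma(s_{ijl}+\alpha_{ijl})}{\Gamma(\alpha_{ijl})}.$$
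The score of a graph is the product of its local scores. QPL1 is the binary rule $r_{j,1}(y)=y$. The version QPL2 of [7] is not of product form, and we do not treat it.

The following criterion adapts the consistency arguments of [7] and [11].

**Theorem 2.3.1** (Consistency criterion). *Almost surely, for all large $n$, the graph of $P_r$ is the unique maximizer of the QPL score. Hence QPL is consistent at $p$ if and only if $r$ preserves the structure.*

*Proof.* The counts divided by $n$ are marginals of $\hat P(z)=n^{-1}\sum_t\prod_jr_{j,z_j}(y_j^{(t)})$. By the law of the iterated logarithm, $\|\hat P-P_r\|^2=O(n^{-1}\log\log n)$ almost surely. By Stirling's formula, the logarithm of the local score is
$$-n\,\mathrm{Ent}_{\hat P}(Z_j\mid Z_S)-\frac{k_j-1}{2}\Big(\prod_{m\in S}k_m\Big)\log n+O(1),$$
where $\mathrm{Ent}$ denotes conditional entropy.

Let $B$ be the blanket of $j$ under $P_r$. If $S\not\supseteq B$, then $S$ has a strictly larger limiting conditional entropy than $B$, so $S$ eventually loses. If $S\supsetneq B$, the difference of the two entropies is a smooth non-negative function of $\hat P$ that vanishes at $P_r$. It is therefore $O(n^{-1}\log\log n)$, and the logarithmic penalty decides in favour of $B$. □

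# Chapter 3. The cost of preserving the structure

## 3.1 Number of parameters and cuts

In our main result the family may depend on the base model, but not on the random variables $U_{jm}$. The parameter value may be chosen with full knowledge of $p$.

**Theorem 3.1.1.** *Let $q$ be a base model whose graph $G$ is connected and not complete, and let $p$ be the perturbed model (2.1).*

*(a) For each family with fewer than $\kappa(G)$ parameters, with probability one, no member preserves the structure of $p$. QPL is then inconsistent for every parameter value.*

*(b) There is a family of binary rules with $\kappa(G)$ parameters which, with probability one, has a member that preserves the structure of $p$.*

*(c) With probability one, hard structure-preserving rules exist, and their least number of cuts $K$ satisfies*
$$\kappa(G)\le K\le d\,2^{d+2}.$$

The lower bounds allow any finite numbers of levels. The case $\nu=0$ already shows that every fixed rule, QPL1 included, fails almost surely on every such graph.

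A binary table has to satisfy $\kappa(G)$ equations in order to factorize over $G$. Counting these equations does not prove (a), because $p$ itself factorizes over $G$, and a well-designed rule might inherit some of the equations from it. We show that no rule with non-constant responsibilities at every node inherits any of them.

## 3.2 Attainable distributions

The upper bounds come from a stronger statement.

**Theorem 3.2.1.** *Let $p$ be a nondegenerate Gaussian density without zero correlations. Then every distribution in some neighbourhood of the uniform distribution on $\{0,1\}^d$ equals $P_r$ for a hard binary rule with at most $d2^{d+2}$ cuts. The same holds with probability one for a perturbed model with a connected graph.*

The condition on the correlations is necessary, since independent coordinates stay independent under every rule. It holds whenever the Gaussian is faithful to a connected graph.

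Write $\sigma_j=2z_j-1$. For any edge set $E'$ and small $\varepsilon>0$, the neighbourhood contains the Ising model
$$P(z)\propto\exp\Big(\varepsilon\sum_{\{i,j\}\in E'}\sigma_i\sigma_j\Big). \tag{3.1}$$
On the same data, suitable rules therefore make QPL converge to the true graph, or to any other graph.

Adding independent Gaussian noise to each coordinate leaves the off-diagonal covariances unchanged. Noisy observations of such a Gaussian network can thus be binarized into an exact Ising model on the graph of the noiseless network. This is a Gaussian version of the discretization asked for in [7].

## 3.3 Strength of the preserved edges

The couplings in (3.1) are small. The next result shows that a loss of this kind is unavoidable in general. It involves no perturbation and no restriction on parameters or cuts. The *maximal correlation* of two variables is the largest correlation between a function of one and a function of the other.

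**Theorem 3.3.1.** *Let $Y$ be Gaussian with standard normal marginals, and let the correlations between neighbours have absolute value at most $\rho<1$. Let $r$ preserve the structure and use $k$ levels at a node labelled $0$.*

*(a) If the graph is a star with centre $0$ and $m$ leaves, then for some leaf $i$ the maximal correlation of $Z_i$ and $Z_0$ is at most $\sqrt{2\pi}\,km\rho^m$.*

*(b) If the graph is a path of $2m+1$ nodes with middle node $0$, then at one of its ends $i$ the standard deviation of $\mathrm E[Y_i\mid Z_i]$ is at most $2\sqrt{2\pi}\,k\rho^m$.*

**Corollary 3.3.2.** *In case (a), let $P'$ be the product of the marginals of $P_r$ on that leaf and on the remaining nodes. Any test that distinguishes $P_r$ from $P'$ with both error probabilities at most $1/4$ needs at least $\rho^{-2m}/(4\pi k^3m^2)$ independent observations of $Z$.*

# Chapter 4. Conclusions

For almost every perturbed model on a connected, non-complete graph, QPL can be made consistent by changing the responsibilities. Among rules of product form, this takes exactly $\kappa(G)$ parameters, so a small parametric extension of QPL1 will not do. On Gaussian stars, any structure-preserving rule needs exponentially many levels or leaves an exponentially weak edge.

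The rules we construct depend on the distribution. They show that the lower bound is sharp, but they are not a learning algorithm. Our results do not cover responsibilities that change with the sample size, responsibilities without product form, or the latent binary model of [7]. We also do not know whether Theorem 3.1.1(a) holds for almost every unperturbed Gaussian model.

# Appendix A. Proofs of Theorems 3.1.1 and 3.2.1

The idea is to view cell probabilities as multilinear functions of the node potentials, or of the responsibilities. We first show that the forms involved degenerate only on sets of arbitrarily large codimension. Varying the potentials then gives the lower bound, and varying the responsibilities gives the upper bounds.

## A.1 Notations and definitions

An *$F$-polynomial* at node $j$ is a polynomial in $F_j(y_j)$. Those of degree less than $D$ form the space $\mathcal P_D$, where the node is clear from the context. Under $q$ the variable $F_j(Y_j)$ is uniform, so the $F$-polynomials are dense in $L^d$ of the $j$th marginal.

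Let $M$ be an $\ell\times\dots\times\ell$ array with $s\ge2$ indices. We write $\mathrm{Res}(M)$ for the resultant of the $\ell$ forms
$$x\mapsto\sum_{a_1,\dots,a_{s-1}}M(a_1,\dots,a_{s-1},b)\,x_{a_1}\cdots x_{a_{s-1}},\qquad b=1,\dots,\ell. \tag{A.1}$$
It is a homogeneous integer polynomial in the entries of $M$. It is non-zero exactly when these forms have no common zero in $\mathbb C^\ell\setminus\{0\}$ [3, Chapter 3]. In particular, it is non-zero for a diagonal array with non-zero diagonal entries.

A *witness of size $\ell$* for an $s$-linear form $T$ consists of $F$-polynomials $\varphi_{j,a}$, $a=1,\dots,\ell$, such that the array $T(\varphi_{1,a_1},\dots,\varphi_{s,a_s})$ has a non-zero resultant. Arguments are always listed in increasing order of the nodes.

We use three standard facts about semialgebraic sets [6, Chapters 4 and 7]:

- Semialgebraic maps do not increase dimension.
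- If all fibres of such a map have dimension at most $e$, the dimension of the domain exceeds that of the image by at most $e$.
- Every semialgebraic set has a finite cylindrical decomposition into $C^1$ cells.

For bounded functions $g=(g_1,\dots,g_d)$ we write
$$m_A(g)=\mathrm E_p\prod_{j\in A}g_j(Y_j),\qquad m=(m_A)_{\emptyset\ne A\subseteq V}.$$
For the binary rule $r_{j,1}=(1+g_j)/2$, these are the moments $\mathrm E\prod_{j\in A}(2Z_j-1)$. They determine $P_r$, and $m=0$ corresponds to the uniform distribution. A *regular zero* of a map is a zero at which its derivative is onto.

Finally, let $\mathcal M$ be the set of positive arrays on $\{0,1\}^d$ whose logarithm is a linear combination of the monomials $\prod_{j\in C}z_j$ with $C$ a clique of $G$. It is a cone and a smooth manifold of codimension $\kappa=\kappa(G)$. By Möbius inversion it is defined by binomial equations, so it is semialgebraic.

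## A.2 Lemmas

The first lemma produces witnesses. It is the only place where the polynomial form of $H$ is needed.

**Lemma A.2.1.** *Let $q$ be a base model with a connected graph. Let $R(y)=\sum_{s=1}^S\prod_{j\in V}\eta_{js}(y_j)$ have bounded measurable factors, and suppose that $R$ does not vanish almost everywhere. For every $\ell$ and every $A\subseteq V$ with $|A|\ge2$, there are $F$-polynomials $v_j$, $j\notin A$, such that the form*
$$(f_j)_{j\in A}\mapsto\mathrm E_q\Big[R\prod_{j\in A}f_j\prod_{j\notin A}v_j\Big]$$
*has a witness of size $\ell$.*

*Proof.* Choose a point where $R\ne0$ and where each vector $(\eta_{js}(y_j))_s$ lies in its essential range. Preimages of small neighbourhoods of these vectors give sets $B_j$ of positive measure such that $R\neq0$ throughout $\prod_jB_j$. We discard from $B_j$ the points that are not Lebesgue points of all the $\eta_{js}$.

Write $H=\sum_CH_C$, where $H_C$ collects the monomials whose set of variables is exactly $C$. Let $\mathcal C$ consist of the sets $C$ with $|C|\ge2$ and $H_C\ne0$. Take a prime $N>dS\ell$. At each node $j$ we shall choose $N$ groups of $\ell$ points,
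$$y_{j,c,a}\in B_j,\qquad c\in\mathbb Z_N,\quad a=1,\dots,\ell.$$
Each $C\in\mathcal C$, together with a choice of one of these points at every node of $C$, gives a number $\psi=\exp H_C$. Let $J$ be the number of these quantities $\psi$.

We claim that the points can be chosen so that the $\psi$ are algebraically independent over $\mathbb Q$. As functions of the points, their exponents are non-zero polynomials without constant terms, and no two of them share a monomial. Distinct monomials in the $\psi$ are therefore exponentials of polynomials with non-constant differences. Such exponentials are linearly independent, as one sees by comparing their growth along a generic line. Hence each non-zero rational polynomial in the $\psi$ is a non-zero analytic function of the points, and it vanishes only on a null set. There are countably many such polynomials, which proves the claim.

Fix such points. Let $\mathbb K$ be the field generated by the values of $e^{H_{\{j\}}}\eta_{js}$ at the points of node $j$, for all $j$ and $s$. Its transcendence degree is at most $dS\ell N<N^2$.

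For $(b,c)\in\mathbb Z_N^2$, form a *block* by using group $b+jc$ at node $j$. On this block, $e^{H-H_\emptyset}R$ is an array of the form
$$\beta(a)\prod_{C\in\mathcal C}\psi_C(a_C),\qquad a\in\{1,\dots,\ell\}^d,\quad\beta(a)\in\mathbb K\setminus\{0\}.$$
Sum over the indices outside $A$ and take the resultant. The result is a polynomial over $\mathbb K$, evaluated at the $\psi$ of the block.

This polynomial is not zero. To see this, replace $\psi_C(a_C)$ by $1$ when all indices in $a_C$ are equal, and by $0$ otherwise. Since the graph is connected, the summed array becomes diagonal, with the non-zero entries $\beta(a,\dots,a)$.

Two different blocks use the same group at no more than one node, so they have no $\psi$ in common. Suppose that all $N^2$ resultants vanish. Then each block contains a $\psi$ that is algebraic over the field generated by $\mathbb K$ and the other $\psi$ of that block. The field generated by $\mathbb K$ and all the $\psi$ then has transcendence degree at most $dS\ell N+J-N^2<J$ over $\mathbb Q$. This contradicts algebraic independence.

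Take a block with a non-zero resultant. Let $\varphi_{j,a}$ be the normalized indicator of a short interval centred at its $a$th point at node $j$, and put $v_j=\sum_a\varphi_{j,a}$ for $j\notin A$. As the intervals shrink, the array of expectations converges to a positive multiple of the summed array, because the points are Lebesgue points. Its resultant is therefore non-zero for short intervals. By Hölder's inequality it stays non-zero when all these functions are approximated closely enough in $L^d$ by $F$-polynomials. □

The second lemma turns a witness into a bound on dimension.

**Lemma A.2.2.** *Let the $s$-linear form $T$ have a witness $(\varphi_{j,a})$ of size $\ell$ in $\mathcal P_D$. Let $e_1,\dots,e_\ell$ be polynomials of total degree less than $s-1$ on $\mathcal P_D^{s-1}$. Then the solutions of*
$$T(f_1,\dots,f_{s-1},\varphi_{s,b})+e_b(f)=0,\qquad b=1,\dots,\ell,$$
*form a set of codimension at least $\ell$.*

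*Proof.* Let $L$ be the image of the linear map $x\mapsto(\sum_ax_a\varphi_{j,a})_{j<s}$. This map is injective because the resultant is non-zero, so $\dim L=\ell$.

On any translate of $L$, the equations are polynomials in $x$ with the leading forms (A.1). These forms have no common zero on the complex unit sphere, so the complex solution set is bounded. A bounded complex algebraic set is finite. Thus the projection of the real solution set along $L$ has finite fibres. □

The third lemma allows us to take a union over the parameters.

**Lemma A.2.3.** *Let $W\subseteq\mathbb R^a\times\mathbb R^b$ be semialgebraic, and let $\gamma:\Theta\to\mathbb R^a$ be locally Lipschitz, where $\Theta\subseteq\mathbb R^\nu$. If every fibre $W_{\gamma(\theta)}$ has codimension greater than $\nu$ in $\mathbb R^b$, then the union of these fibres is a null set.*

*Proof.* Decompose $W$ into cylindrical $C^1$ cells. The fibres of a cell over its base $B\subseteq\mathbb R^a$ are parameterized by a $C^1$ map $B\times(0,1)^e\to\mathbb R^b$, where $e$ is their dimension. If $B$ meets $\gamma(\Theta)$, then $e+\nu<b$. The cell then contributes a locally Lipschitz image of a subset of $\mathbb R^{\nu+e}$, which is null. □

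The fourth lemma says that a rule inherits none of the equations of $\mathcal M$. Given two measurable functions $r_{j,0},r_{j,1}:I\to[0,1]$ at each node, not necessarily summing to one, put
$$\Phi_r(w)=\Big(\mathrm E_q\prod_{j\in V}r_{j,z_j}w_j\Big)_{z\in\{0,1\}^d}.$$

**Lemma A.2.4.** *Let $q$ be a base model with a connected graph $G$. Suppose that $r_{j,0}$ and $r_{j,1}$ are linearly independent in $L^1$ for each $j$. Then there are $D$ and an $L^1$-neighbourhood of $r$ such that, for every $[0,1]$-valued $r'$ in it and all bounded measurable $w^0$, the set*
$$\{f\in\mathcal P_D^d:\Phi_{r'}(w^0+f)\in\mathcal M\}$$
*has codimension at least $\kappa$.*

*Proof.* For a unit vector $c\in\mathbb R^{2^d}$, linear independence implies that $R=\sum_zc_z\prod_jr_{j,z_j}$ does not vanish almost everywhere. By Lemma A.2.1 with $A=V$, the form $c\cdot\Phi_r$ has a witness of size $\ell=2^{d+1}$. A witness remains valid under small changes of $c$ and $r$. By compactness of the sphere, there are one $D$ and one neighbourhood of $r$ such that all the forms $c\cdot\Phi_{r'}$ have such witnesses in $\mathcal P_D$.

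Call $f$ critical if the derivative of $f\mapsto\Phi_{r'}(w^0+f)$ is not onto. At a critical point, some unit vector $c$ satisfies
$$c\cdot\Phi_{r'}(w_1^0+f_1,\dots,w_{d-1}^0+f_{d-1},\varphi)=0\quad\text{for all }\varphi\in\mathcal P_D.$$
For fixed $c$, Lemma A.2.2 shows that this condition has codimension at least $\ell$. The condition is semialgebraic in $(c,f)$, so the critical points have codimension at least $\ell-(2^d-1)>\kappa$. Elsewhere the map is a submersion, and there the preimage of $\mathcal M$ is empty or has codimension $\kappa$. □

The last two lemmas serve the upper bounds. In both, $p$ is a Gaussian or perturbed model, so all its marginal densities $p_A$ are continuous.

**Lemma A.2.5.** *Suppose that each form $m_A$ with $|A|\ge2$ has a witness of size $2^d$. Then for some $D$ the map $m:\mathcal P_D^d\to\mathbb R^{2^d-1}$ has a regular zero.*

*Proof.* Choose $D$ so that $\mathcal P_D$ contains all the witnesses. We show by induction on $j$ that the moments indexed by the non-empty subsets of $\{1,\dots,j\}$ have a regular zero in $\mathcal P_D^j$. For $j=1$, take $g_1=0$.

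Assume the claim for $j-1$. The regular zeros then form a non-empty manifold $X\subseteq\mathcal P_D^{j-1}$ of codimension $2^{j-1}-1$. Each $g\in\mathcal P_D^{j-1}$ defines linear functionals on $\mathcal P_D$,
$$\lambda_B(f)=m_{B\cup\{j\}}(g,f),\qquad B\subseteq\{1,\dots,j-1\}.$$

Fix a unit vector $(c_B)$, and consider the set of $g$ with $\sum_Bc_B\lambda_B=0$. Choose $B$ of largest size with $c_B\neq0$. If $B=\emptyset$, the set is empty, since $\lambda_\emptyset(1)=1$. Otherwise fix the $g_i$ with $i\notin B$. All other terms of the sum have degree less than $|B|$ in $(g_i)_{i\in B}$. By Lemma A.2.2, the set has codimension at least $2^d$.

Letting $c$ vary, the $\lambda_B$ are linearly dependent only on a set of codimension at least $2^d-2^{j-1}+1$. This exceeds the codimension of $X$, so they are independent at some $g\in X$. The point $(g,0)$ is then a zero of the enlarged system. Its derivative is block triangular, and both diagonal blocks are onto. □

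**Lemma A.2.6.** *If $m$ has a regular zero in $\mathcal P_D^d$, then every distribution close enough to the uniform one equals $P_r$ for a hard binary rule with at most $d2^{d+2}$ cuts.*

*Proof.* We pass from polynomials to point masses, then to short intervals, and finally to a hard rule.

*Point masses.* Extend $m_A$ to finitely supported signed measures by $m_A(\mu)=\int p_A\prod_{j\in A}d\mu_j$, identifying a function $f$ with $f(y)\,dy$. Fix a node $j$, and fix bases of the finite-dimensional spaces at the other nodes. The moments depend on $f_j$ only through a finite vector of integrals $\int h(y)f_j(y)\,dy$. This vector lies in the span of the values $h(y)$, so some finitely supported measure gives the same vector.

We replace the basis elements in this way, one node at a time. This gives finitely supported measures $\mu$ with $m(\mu)=0$, at which the derivative along finitely supported directions is onto. Choose $2^d-1$ directions, each a point mass at one node, whose Jacobian determinant $\Delta$ is non-zero.

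*Few point masses.* Fix all the measures except $\mu_j$, and let the weights of $\mu_j$ vary. They must satisfy the $2^{d-1}$ linear equations $m_A=0$ with $j\in A$. These express at most $2^{d-1}$ weights in terms of the remaining, free ones.

As a function of the free weights, $\Delta$ is a non-zero polynomial. Its degree is at most $2^{d-1}$, because only the rows with $j\in A$ involve $\mu_j$. Choose one of its monomials, and set all free weights not occurring in it to zero. The polynomial stays non-zero, so we can keep $m=0$ and $\Delta\ne0$ with at most $2^d$ atoms in $\mu_j$. We do this at each node in turn. Together with the chosen directions, we have now used point sets $S_j$ of total size at most $(d+1)2^d$.

*Short intervals.* Let $\mu^x$ have the weights $x_{j,y}$, $y\in S_j$. Let $x$ range over a small closed ball around the weights of $\mu$, within the chosen directions. Then $x\mapsto m(\mu^x)$ is a homeomorphism onto a neighbourhood of $0$. Put
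$$g_j^x=\sum_{y\in S_j}\big(\mathbf 1_{(-\infty,\,y+\varepsilon x_{j,y})}-\mathbf 1_{(-\infty,\,y)}\big).$$
For small $\varepsilon$, these functions take values in $\{-1,0,1\}$. By continuity of $p_A$, we have $\varepsilon^{-|A|}m_A(g^x)\to m_A(\mu^x)$ uniformly in $x$ as $\varepsilon\to0$. By Brouwer's fixed point theorem, a continuous map close enough to the above homeomorphism also covers a neighbourhood of $0$. Hence, for a fixed small $\varepsilon$, the vectors $m(g^x)$ cover a neighbourhood of $0$.

*A hard rule.* The Hobby–Rice theorem [8] states that for any $n$ integrable functions on an interval, some $\pm1$-valued function with at most $n$ sign changes is orthogonal to all of them. Given $g=g^x$ and a node $j$, apply it to the $2^{d-1}$ functions
$$y_j\mapsto\mathbf 1\{g_j(y_j)=0\}\int p(y)\prod_{i\in B}g_i(y_i)\,dy_{V\setminus\{j\}},\qquad B\subseteq V\setminus\{j\}.$$
Replacing the zero values of $g_j$ by the resulting signs changes no moment. We do this at each node in turn, always using the current functions at the other nodes. The result is a hard rule with at most $2(d+1)2^d+d2^{d-1}\le d2^{d+2}$ cuts. □

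## A.3 Proofs of the theorems

For a given $D$, we split the potentials (2.1) as $w=w^0+f$, where $f$ contains the random terms of degree less than $D$. Conditionally on the $U_{jm}$ with $m\geq D$, the part $w^0$ is fixed and $f$ has a density on $\mathcal P_D^d$.

*Proof of Theorem 3.2.1.* By Lemmas A.2.5 and A.2.6, it suffices to find a witness of size $2^d$ for each $m_A$ with $|A|\ge2$.

Suppose that $p$ is Gaussian without zero correlations. Then $p_A$ is a base model. Its graph is connected, since otherwise its covariance matrix would be block diagonal. Lemma A.2.1, applied to $p_A$ with $R=1$, gives the witness.

Suppose that $p$ is a perturbed model. Apply Lemma A.2.1 to $q$ with $R=1$, obtaining $\varphi_{j,a}$ and $v_j$, and choose $D$ so that all $v_j\in\mathcal P_D$. The resultant of the array
$$\mathrm E_q\Big[\prod_{j\in A}\varphi_{j,a_j}\prod_{j\notin A}(w_j^0+f_j)\Big]$$
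is a polynomial in $f$. Its homogeneous part of highest degree is obtained by setting $w^0=0$, and this part is non-zero at $f=v$. The resultant is therefore almost surely non-zero. The array is a positive multiple of $m_A((\varphi_{j,a_j}/w_j)_{j\in A})$. Approximating the functions $\varphi_{j,a}/w_j$ by $F$-polynomials gives the witness. □

*Proof of Theorem 3.1.1(a).* Suppose that $r^\theta$ preserves the structure. Then each node has two levels whose functions are linearly independent. Otherwise all the functions at that node would be constant, and the node would be isolated in the graph of $P_{r^\theta}$.

By the Hammersley–Clifford theorem, $P_{r^\theta}$ factorizes over the cliques of $G$. So does its subtable on the two selected levels at each node. Labelling these levels $0$ and $1$, we get
$$\Phi_{r^\theta}(w)\in\mathcal M. \tag{A.2}$$

There are finitely many ways to select the levels, so fix one. Every $\theta$ at which the selected pairs are linearly independent lies in an open ball on which Lemma A.2.4 holds with a single $D$. Countably many such balls cover all these $\theta$. It therefore suffices to show that, for one ball, the event that (A.2) holds somewhere in the ball has probability zero. This event is measurable, being a projection of a $\sigma$-compact set.

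Condition on the $U_{jm}$ with $m\ge D$. The coefficients of the polynomial map $f\mapsto\Phi_{r^\theta}(w^0+f)$ are locally Lipschitz in $\theta$, because all factors in the expectations are bounded. Condition (A.2) is semialgebraic in these coefficients and $f$. By Lemma A.2.4, for each $\theta$ it defines a set of $f$ of codimension at least $\kappa>\nu$. By Lemma A.2.3, the union of these sets is null. Since $f$ has a density, the event has probability zero. □

*Proof of Theorem 3.1.1(b).* Consider all $D$ and all $\kappa$-dimensional affine subspaces of $\mathcal P_D^d$ that are rational in the monomial basis. In each of them, take the bounded, relatively open set where $\sup|g_j|<1$ for all $j$. Place affine copies of these countably many sets in disjoint balls of $\mathbb R^\kappa$. The rules $r_{j,1}=(1+g_j)/2$ then form a family with $\kappa$ parameters.

By the proof of Theorem 3.2.1, the map $m$ almost surely has a regular zero $g^0$ in some $\mathcal P_D^d$. Since $m_A(tg)=t^{|A|}m_A(g)$, we may rescale it so that $\sup|g_j^0|<1/2$. Close to $g^0$ there is then a point $g^*$ at which the derivative of $m$ is onto and $P_r$ is the Ising model (3.1) on $G$.

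Let $\Psi(g)\in\mathbb R^\kappa$ list the coefficients of $\log P_r$ that belong to non-cliques. The moments and the non-constant log-linear coefficients are both smooth coordinate systems for positive distributions. Hence $g^*$ is a regular zero of $\Psi$.

Choose a rational $\kappa$-dimensional linear subspace $L$ on which the derivative of $\Psi$ at $g^*$ is invertible. By the implicit function theorem, for rational $g$ close enough to $g^*$, the set $g+L$ contains a zero of $\Psi$ close to $g^*$. This zero belongs to the family. Its edge coefficients are still non-zero, so its graph is $G$. □

*Proof of Theorem 3.1.1(c).* The upper bound follows from Theorem 3.2.1 and (3.1).

For the lower bound, a hard rule with fewer than $\kappa$ cuts has one of finitely many patterns, which specify the number of cuts at each node and the level of each interval. For a fixed pattern, use the values of $F_j$ at the cuts as parameters. This is a Lipschitz family with fewer than $\kappa$ parameters, so part (a) applies. □

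# Appendix B. Proof of Theorem 3.3.1

The idea is that conditional independence makes certain discretization errors at node $0$ orthogonal. These errors lie close to a space of small dimension, so one of them must be small. A lemma then shows that the function being discretized is small as well.

## B.1 Notations and definitions

We write $\|\cdot\|$ for the $L^2$ norm, and $h_n$ for the orthonormal Hermite polynomials. We use two classical identities. If $Y_i$ and $Y_0$ are standard normal and jointly Gaussian with correlation $\tau$, then $\mathrm E[h_n(Y_i)\mid Y_0]=\tau^nh_n(Y_0)$. If $u=\sum_nb_nh_n$, then $\|u'\|^2=\sum_nnb_n^2$.

For a function $u$ of $Y_0$, its discretization error is
$$Qu=u(Y_0)-\mathrm E[u(Y_0)\mid Z_0].$$
The map $Q$ is linear and does not increase the norm.

## B.2 Lemma and proof

**Lemma B.2.1.** *If $Z_0$ takes $k$ values and $u$ is smooth with $\|u\|,\|u'\|<\infty$, then*
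$$\mathrm{Var}\,u(Y_0)\le\sqrt{2\pi}\,k\,\|Qu\|\,\|u'\|.$$

*Proof.* Let $C$ be the set of values of $\mathrm E[u(Y_0)\mid Z_0]$, and put $\Lambda(t)=\int_0^t\mathrm{dist}(s,C)\,ds$. In an interval $[a,b]$, the points at distance more than $\tau$ from $C$ have measure at least $b-a-2k\tau$. Integrating over $0\le\tau\le(b-a)/(2k)$ gives
$$\Lambda(b)-\Lambda(a)\ge\frac{(b-a)^2}{4k}.$$

Let $Y_0'$ be an independent copy of $Y_0$. The Maurey–Pisier inequality [12] states that $\mathrm E|f(Y_0)-f(Y_0')|\le\sqrt{\pi/2}\;\mathrm E|f'(Y_0)|$ for every $C^1$ function $f$. With $f=\Lambda\circ u$ we get
$$\frac{2\,\mathrm{Var}\,u(Y_0)}{4k}\le\sqrt{\pi/2}\;\mathrm E\big[\mathrm{dist}(u(Y_0),C)\,|u'(Y_0)|\big]\le\sqrt{\pi/2}\,\|Qu\|\,\|u'\|.\qquad\square$$

*Proof of Theorem 3.3.1.* Let $i$ range over the leaves in case (a), and over the two ends in case (b). Let $\tau_i\neq0$ be the correlation of $Y_i$ and $Y_0$. For functions $\phi_i(Z_i)$ with mean zero and variance one, put
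$$u_i(Y_0)=\mathrm E[\phi_i(Z_i)\mid Y_0]=\sum_{n\ge1}\tau_i^nb_{in}h_n(Y_0),\qquad b_{in}=\mathrm E[\phi_i(Z_i)h_n(Y_i)].$$
The functions $u_i$ are smooth, and $\sum_nb_{in}^2\le1$.

Given $Y_0$, the variables $Z_0$ and $Z_i$ are all independent. Hence $\mathrm E[\phi_i\mid Z_0]=\mathrm E[u_i\mid Z_0]$, and $\mathrm E[\phi_i\phi_j]=\mathrm E[u_iu_j]$ for $i\ne j$. Since the rule preserves the structure, $Z_i$ and $Z_j$ are also independent given $Z_0$. Therefore
$$\mathrm E[Qu_i\cdot Qu_j]=\mathrm E\,\mathrm{Cov}(\phi_i,\phi_j\mid Z_0)=0,\qquad i\ne j. \tag{B.1}$$

(a) Choose $\phi_i$ to attain the maximal correlation with $Z_0$. This correlation equals $\|\mathrm E[\phi_i\mid Z_0]\|$, which is at most $\|u_i\|$.

Each $Qu_i$ is within distance $\rho^m$ of the span $L$ of $Qh_1,\dots,Qh_{m-1}$. If no $Qu_i$ is zero, their normalizations are $m$ orthonormal vectors by (B.1). The squared distances of these vectors from $L$ then sum to at least $m-\dim L\ge1$. In either case, some leaf satisfies
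$$\|Qu_i\|\le\sqrt m\,\rho^m.$$

Put $v=\|u_i\|^2$ for this leaf. If $v\le\rho^{2m}$, we are done. Otherwise let $\bar n$ be the mean of $n$ under the weights $\tau_i^{2n}b_{in}^2/v$. Jensen's inequality gives $\rho^{-2\bar n}\le1/v<\rho^{-2m}$, so $\|u_i'\|^2=\bar nv\le mv$. By Lemma B.2.1,
$$v\le\sqrt{2\pi}\,k\cdot\sqrt m\,\rho^m\cdot\sqrt{mv},$$
that is, $\|u_i\|\le\sqrt{2\pi}\,km\rho^m$.

(b) Label the ends $1$ and $2$, and let $a_i=\|\mathrm E[Y_i\mid Z_i]\|$. We may assume that $a=\min(a_1,a_2)>0$. Take $\phi_i=\mathrm E[Y_i\mid Z_i]/a_i$, so that $b_{i1}=a_i$. Since $|\tau_i|\le\rho^m$,
$$u_i/(\tau_ia_i)=h_1+e_i,\qquad\|e_i\|\le\rho^m/a.$$
By (B.1), the sum and the difference of $Q(h_1+e_1)$ and $Q(h_1+e_2)$ have the same norm. Hence
$$2\|Qh_1\|\le\|e_1+e_2\|+\|e_1-e_2\|\le4\rho^m/a.$$
Lemma B.2.1 gives $\|Qh_1\|\ge1/(\sqrt{2\pi}\,k)$, and the claim follows. □

*Proof of Corollary 3.3.2.* The Kullback–Leibler divergence of $P_r$ from $P'$ equals the mutual information of $Z_i$ and $Z_0$. This is at most the corresponding $\chi^2$-divergence, which is the sum of at most $k-1$ squared canonical correlations. By part (a), it is at most $2\pi k^3m^2\rho^{2m}$. The test requires total variation distance at least $1/2$ between the distributions of the two samples. By Pinsker's inequality, the sample size times the divergence must then be at least $1/2$. □

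# Bibliography

[1] Bethge, M. & P. Berens: Near-maximum entropy models for binary neural representations of natural images. In *Advances in Neural Information Processing Systems*, 20, p.97-104, 2007.

[2] Bik, A., A. Danelon, J. Draisma & R. H. Eggermont: Universality of high-strength tensors. *arXiv:2105.00016*, 2021.

[3] Cox, D. A., J. Little & D. O'Shea: *Using Algebraic Geometry*, second edition. Springer, 2005.

[4] Cox, D. R. & N. Wermuth: On some models for multivariate binary variables parallel in complexity with the multivariate Gaussian distribution. In *Biometrika*, 89, p.462-469, 2002.

[5] De, A., E. Mossel & J. Neeman: Non interactive simulation of correlated distributions is decidable. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 2018.

[6] van den Dries, L.: *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[7] Heikkilä, M.: *Quasi-Pseudolikelihood in Markov network structure learning*. Master's thesis, University of Helsinki, 2016.

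[8] Hobby, C. R. & J. R. Rice: A moment problem in $L_1$ approximation. In *Proceedings of the American Mathematical Society*, 16, p.665-670, 1965.

[9] Kazhdan, D. & T. Ziegler: Properties of high rank subvarieties of affine spaces. In *Geometric and Functional Analysis*, 30, 2020.

[10] Kopparty, S., G. Moshkovitz & J. Zuiddam: Geometric rank of tensors and subrank of matrix multiplication. *arXiv:2002.09472*, 2020.

[11] Pensar, J., H. Nyman, J. Niiranen & J. Corander: Marginal pseudo-likelihood learning of discrete Markov network structures. In *Bayesian Analysis*, 12(4), p.1195-1215, 2017.

[12] Pisier, G.: Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206. Springer, 1986.

[13] Sun, B., Y. Yao, G.-Y. Hao, Y. Qiu & K. Zhang: A conditional independence test in the presence of discretization. In *International Conference on Learning Representations*, 2025. *arXiv:2404.17644*.

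[14] Zhou, S. & K. Zhang: Binary expansion group intersection network. *arXiv:2603.24763*, 2026.
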